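\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Exact Capacity and Distortion of Over-the-Air Multi-Task Aggregation via Posterior Resampling and Gaussian Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To determine how much uplink resource over-the-air aggregation requires, we study $M$ devices that deliver the sums of their data for $N$ tasks to an edge server over a Gaussian multiple-access channel. At per-device signal-to-noise ratio $P$, lattice codes compute a modulo sum at rate $\frac12\log(\frac1M+P)$, whereas the cut-set bound is $\frac12\log(1+P)$. This gap has been open since the first work on compute-and-forward. We prove that the lattice rate is the capacity for every $M\ge2$ and $P\ge40$, and for $M=2$ and $P\ge11$. In the same range, the least mean-squared error for the sum of independent unit-variance Gaussian sources is exactly $(\frac1M+P)^{-\ell}$ with $\ell\ge2$ channel uses per entry. For multiple tasks, we obtain the capacity region and the high-accuracy part of the distortion region. Time division with equal power attains both. The converses follow from one information inequality that holds for all encoders, block lengths and target functions. We also show that the cut-set rate is not achievable at any $P>0$.
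\end{abstract}

\begin{IEEEkeywords}
Over-the-air computation, federated multi-task learning, compute-and-forward, computation capacity, lattice codes.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{hen} a model is trained on data held by wireless devices, an edge server (ES) must repeatedly learn the sum of the local updates. It has no need for the individual terms. Since a multiple-access channel (MAC) adds the transmitted signals, the sum can be formed in the channel. This technique, known as over-the-air computation, is a standard way of relieving the uplink in federated learning.

Many uplink designs build on it. The authors of \cite{zhu} aggregated analog updates over a broadband channel, and the authors of \cite{amiri} added sparsification and linear compression. Ma \emph{et al.} \cite{ma} superimposed the compressed gradients of several tasks, separated them by turbo compressed sensing, and optimized the power given to each task. Their experiments show large savings over time division multiplexing (TDM). These are comparisons between particular transceivers. They leave open what the best transceiver can do, and when superposition and inter-task power allocation are needed to reach it. Fundamental limits are available up to constant factors for a single device \cite{jha}, and at the level of degrees of freedom \cite{dong}.

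An exact answer runs into a basic problem that is open even for one task. Nazer and Gastpar \cite{ng07} initiated the study of computation over a MAC. For $M$ devices with signal-to-noise ratio (SNR) $P$ each, put
\begin{equation}
Q=\frac1M+P .
\end{equation}
Nested lattice codes compute a modulo sum at rate $\frac12\log Q$; see \cite{wilson,nam} for two devices and \cite{ng11} in general. The cut-set bound is $\frac12\log(1+P)$. Higher rates than the lattice rate are known at low SNR \cite{zg}, and converses are known for particular random code ensembles \cite{sen}. To our knowledge, no bound valid for all codes has improved on the cut-set bound. The analog problem has the same gap. For the sum of Gaussian sources with an integer number $\ell$ of channel uses per entry, the scheme of \cite{ng08} attains distortion $Q^{-\ell}$. The cut-set bounds give only $M(1+MP)^{-\ell}$ and $(1+P)^{-\ell}$, and neither matches it for $\ell\ge2$.

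In this paper, we close both gaps whenever
\begin{equation}\label{range}
M\ge2,\ P\ge40,\qquad\text{or}\qquad M=2,\ P\ge11 .
\end{equation}
These thresholds are about $16.0$ dB and $10.4$ dB, and the first does not grow with $M$. Our main result, Theorem \ref{main}, bounds the information that the channel output carries about any function of the devices' data. It implies that the lattice schemes are exactly optimal. It also implies that inter-task superposition and power allocation give no gain for exact digital aggregation, or for Gaussian aggregation at high accuracy.

The difficulty can be seen as follows. The channel delivers at most $\frac12\log(1+MP)$ nats per use, so we must show that $\frac12\log M$ of them are lost. If the inputs had densities and the ES knew their real sum, the entropy power inequality would give this loss. But codewords are discrete, the discrete form of that inequality fails in general (see \cite{tao} for an asymptotic version), and the ES need not know the real sum. We replace the real sum by a sample from its posterior. We then test this sample with auxiliary receivers whose channel gains are slightly misaligned. Finally, a coupling lemma controls the non-Gaussianity of these receivers with no additive error, which is what makes the bound exact.

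The ingredients have precedents. Auxiliary receivers were developed in \cite{gn}, and conditionally independent copies appear in relay converses \cite{wo,bai}. Talagrand's inequality \cite{tal} was applied to interference channels in \cite{pw}. Our coupling is related to the information-constrained transport inequalities of \cite{bai}.

Section \ref{model} gives the model, and Section \ref{scheme} gives the achievable schemes. Section \ref{analysis} develops the converse. Section \ref{opt} solves the multi-task design problems, and Section \ref{num} evaluates the formulas.

\emph{Notations}: Logarithms are natural, $[M]=\{1,\dots,M\}$, and $h$ and $I$ denote differential entropy and mutual information. A \emph{fresh} vector is $\cN(\bm0,\bm I_s)$ and independent of everything introduced before it. For a random vector $\bm a\in\mathbb R^s$ and a random element $B$, let $\D_v(\bm a|B)$ be the relative entropy of the conditional law of $\bm a$ with respect to $\cN(\bm0,v\bm I_s)$, averaged over $B$. We omit $B$ when it is constant. Thus
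\begin{equation}\label{hD}
h(\bm a|B)=\frac s2\log(2\pi ev)+\frac{\E\|\bm a\|^2-sv}{2v}-\D_v(\bm a|B),
\end{equation}
and further conditioning can only increase $\D_v$.

\section{System Model}\label{model}

\subsection{Multi-Task Aggregation}
Each device $m\in[M]$ holds a local update $\bm g_{nm}$ for each task $n\in[N]$. The updates are mutually independent. The ES wants
\[
\bm g_n=\sum_{m=1}^M\bm g_{nm},\qquad n\in[N].
\]
We consider the two standard versions of this problem.

In \emph{digital aggregation}, $\bm g_{nm}$ is uniform on a finite abelian group $\mathcal G_n$ chosen by the designer, and the sum is taken in $\mathcal G_n$. This models the exact addition of quantized updates. The ES must recover all $N$ sums with vanishing error probability.

In \emph{analog aggregation}, task $n$ transmits $k_n$ gradient entries at positions known to all parties, and $\bm g_{nm}\sim\cN(\bm0,\bm I_{k_n})$. The distortion of an estimate $\hat{\bm g}_n$ is $\E\|\bm g_n-\hat{\bm g}_n\|^2/k_n$.

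\subsection{Over-the-Air Channel Model}
Device $m$ maps all of its updates jointly, by an arbitrary encoder, to $\bm x_m\in\mathbb R^s$ with $\E\|\bm x_m\|^2\le sP$. The ES applies an arbitrary decoder to
\begin{equation}
\bm y=\bm x+\bm z,\qquad \bm x=\sum_{m=1}^M\bm x_m,\qquad \bm z\sim\cN(\bm0,\bm I_s).
\end{equation}
A complex channel use counts as two real ones. There is no feedback within the block. All parties may share a random seed that is independent of the updates and the noise.

Digital rates $(R_1,\dots,R_N)$ are achievable if there are codes with $s\to\infty$, vanishing error probability, and $\liminf\frac1s\log|\mathcal G_n|\ge R_n$. For $N=1$, the largest achievable rate is the \emph{computation capacity} $C_M(P)$. Analog distortions $(D_1,\dots,D_N)$ are achievable at loads $\rho_1,\dots,\rho_N>0$ if there are codes with $s\to\infty$ and $k_n/s\to\rho_n$ for which the limiting distortion of task $n$ is at most $D_n$.

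\section{Transmission Schemes}\label{scheme}

\subsection{Digital Scheme}
We use the following known result.

\begin{lemma}\label{cf}
If $Q>1$, then $C_M(P)\ge\frac12\log Q$.
\end{lemma}
\begin{proof}
This is the real-valued compute-and-forward rate of \cite{ng11} with all channel gains and equation coefficients equal to one. The groups used there are vector spaces over prime fields.
\end{proof}

\subsection{Analog Scheme}
The devices first send their updates uncoded. They then amplify the updates, pad them with zeros, and send the result modulo a lattice. The ES uses the first estimate to undo the modulo operation.

\begin{lemma}\label{ach}
Let $Q>1$, and let $\ell=1$ or let $\ell\ge2$ be real. A single task with $k$ entries can be aggregated in at most $\ell k$ channel uses with distortion at most $Q^{-\ell}+o(1)$ as $k\to\infty$.
\end{lemma}
\begin{proof}
For integer $\ell$ this is \cite[Theorem 3]{ng08}, which uses the modulation of \cite{kz}. Appendix \ref{appB} adapts that scheme to real $\ell$.
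\end{proof}

\subsection{Overall Scheme}
Each task receives its own time slot, in which every device transmits at power $P$ and runs one of the two schemes above. We now show that this simple design cannot be improved.

\section{Performance Analysis}\label{analysis}

Write $\bm X=(\bm x_1,\dots,\bm x_M)$, and let $\bm X_{-m}$ be $\bm X$ without $\bm x_m$. Let $G$ be an arbitrary random variable, which represents what the ES wants to learn.

\begin{assumption}\label{as}
The vectors $\bm x_1,\dots,\bm x_M$ are independent, $\sum_m\E\|\bm x_m\|^2\le sMP$, and $\bm z$ is independent of $(G,\bm X)$.
\end{assumption}

Our goal is to prove that the excess
\begin{equation}
\Gamma=I(G;\bm y)-\frac1M\sum_{m=1}^MI(G;\bm X_{-m})-\frac s2\log Q
\end{equation}
is nonpositive. We may assume that each $I(G;\bm X_{-m})$ is finite. We may also assume that $\E\bm x_m=\bm0$, since centering does not raise the power or change any mutual information.

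If a seed is present, we center the inputs given the seed, condition every information quantity on it, and average the second moments over it. All the arguments then hold unchanged, so we suppress the seed.

\subsection{Non-Gaussianity of a Sum}
Talagrand's inequality \cite{tal} states that any random vector $\bm b$ can be coupled with $\bm b^\circ\sim\cN(\bm0,v\bm I_s)$ so that $\E\|\bm b-\bm b^\circ\|^2\le2v\D_v(\bm b)$. We use it to extract an exactly Gaussian component from a nearly Gaussian vector.

\begin{lemma}\label{couple}
Let $\bm a,\bm b\in\mathbb R^s$ have any joint law, let $p\ge0$ and $0<u<v$, and let $\bm n\sim\cN(\bm0,u\bm I_s)$ be independent of $\bm a$. Then
\begin{equation}
\D_{p+v}(\bm a+\bm b)\le\D_{p+u}(\bm a+\bm n)+\frac{v}{v-u}\,\D_v(\bm b|\bm a).
\end{equation}
\end{lemma}
\begin{proof}
Put $\lambda=u/v$ and $\delta=\D_v(\bm b|\bm a)$, which we may take to be finite. Apply Talagrand's inequality for each value of $\bm a$, choosing the couplings measurably \cite[Corollary 5.22]{villani}. This gives $\bm b^\circ\sim\cN(\bm0,v\bm I_s)$, independent of $\bm a$, with $\E\|\bm b-\bm b^\circ\|^2\le2v\delta$. With $\bm z_0$ fresh, we may realize $\bm n$ as
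\[
\bm n=\lambda\bm b^\circ+\sqrt{\lambda(1-\lambda)v}\,\bm z_0 ,
\]
because this vector is $\cN(\bm0,u\bm I_s)$ and independent of $\bm a$.

Let $\pi$ be the law of a pair $(\bm n,\bm b)$ in which $\bm n$ and $\bm b-\bm n$ are independent centered Gaussian vectors with covariances $u\bm I_s$ and $(v-u)\bm I_s$. Under $\pi$, we have $\bm b\sim\cN(\bm0,v\bm I_s)$, and $\bm n$ given $\bm b$ is $\cN(\lambda\bm b,\lambda(1-\lambda)v\bm I_s)$. Let $J$ be the relative entropy, with respect to $\pi$, of the actual law of $(\bm n,\bm b)$ given $\bm a$, averaged over $\bm a$. Apply the chain rule with $\bm b$ first, and in its second term condition also on $\bm b^\circ$. This gives
\[
J\le\delta+\frac{\lambda^2\,\E\|\bm b-\bm b^\circ\|^2}{2\lambda(1-\lambda)v}\le\frac{\delta}{1-\lambda}.
\]
The chain rule with $\bm n$ first gives
\[
J=\D_{v-u}(\bm b-\bm n|\bm a,\bm n)\ge\D_{v-u}(\bm b-\bm n|\bm a+\bm n).
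\]
Hence the pair $(\bm a+\bm n,\bm b-\bm n)$ has relative entropy at most $\D_{p+u}(\bm a+\bm n)+\delta/(1-\lambda)$ with respect to $\cN(\bm0,(p+u)\bm I_s)\otimes\cN(\bm0,(v-u)\bm I_s)$. Add its two components and apply data processing.
\end{proof}

\begin{lemma}\label{many}
Let $\bm a_1,\dots,\bm a_M$ be independent, let $\bm z_0$ be fresh, and let $q>0$. Then
\[
\D_{1+Mq}\Big(\sum_{m=1}^M\bm a_m+\bm z_0\Big)\le\Big(1+\frac1q\Big)\sum_{m=1}^M\D_{1+q}(\bm a_m+\bm z_0).
\]
\end{lemma}
\begin{proof}
The case $M=1$ is clear. For the induction step, use Lemma \ref{couple} with $\bm a=\sum_{m<M}\bm a_m$, $\bm b=\bm a_M+\bm z_0$, $p=(M-1)q$, $u=1$ and $v=1+q$.
\end{proof}

\subsection{Analysis of the Resampled Sum}
Draw $\bm x'$ from the conditional law of $\bm x$ given $(\bm y,G)$, conditionally independently of $\bm X$. Then $(\bm x',\bm y,G)$ has the same law as $(\bm x,\bm y,G)$. Put
\[
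\cE=\E\|\bm x-\bm x'\|^2 .
\]
The next lemma lets us treat $\bm x'$ as a decoded version of $\bm x$. Any error in it counts against the rate.

\begin{lemma}\label{resample}
For every $m\in[M]$,
\[
I(G;\bm y)-I(G;\bm X_{-m})\le h(\bm y)-h(\bm z)-I(\bm X_{-m};\bm x')-\cE/8 .
\]
\end{lemma}
\begin{proof}
Since $\bm x'$ and $\bm X$ are independent given $(\bm y,G)$,
\begin{equation}\label{split}
h(\bm y)-h(\bm z)-I(G;\bm y)=I(\bm X;\bm y|G)=I(\bm X;\bm x'|G)+I(\bm X;\bm y|\bm x',G).
\end{equation}
The first term on the right satisfies
\[
I(\bm X;\bm x'|G)\ge I(\bm X_{-m};\bm x'|G)\ge I(\bm X_{-m};\bm x')-I(\bm X_{-m};G).
\]
For the second, $h(\bm y|\bm x',G)=h(\bm y|\bm x,G)=h(\bm z)$. Both $\bm y-\bm x$ and $\bm y-\bm x'$ are standard Gaussian, so the parallelogram law gives
\[
\E\|\bm y-(\bm x+\bm x')/2\|^2=s-\cE/4 .
\]
By \eqref{hD} with $v=1$, we get $h(\bm y|\bm X,\bm x',G)\le h(\bm z)-\cE/8$. The second term in \eqref{split} is therefore at least $\cE/8$.
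\end{proof}

\subsection{Analysis of the Auxiliary Receivers}
For a parameter $\mu\ge1$, define
\begin{equation}\label{par}
a=\sqrt{\frac\mu P},\quad c=\frac1{\sqrt{\mu P}},\quad v=1+\frac{M-1}{M\mu},\quad
\alpha=a+\frac{M-1}Mc=av,\quad\theta=\frac{\alpha^2}v=\frac{\mu+1-1/M}P .
\end{equation}
Direct substitution shows that
\begin{equation}\label{var}
\sigma^2\triangleq1+a^2P+(M-1)(a+c)^2P=M(1+\mu)v=\alpha^2MP+v .
\end{equation}
The $m$-th auxiliary receiver hears device $m$ with gain $a$ and every other device with gain $a+c$. With $\tilde{\bm z}$ fresh, its output and its residual are
\begin{align}
\bm t_m&=(a+c)\bm x-c\bm x_m+\tilde{\bm z},\\
\bm r_m&=\bm t_m-\alpha\bm x'=\alpha(\bm x-\bm x')-c(\bm x_m-\bm x/M)+\tilde{\bm z}.\label{res}
\end{align}
We measure non-Gaussianity by
\begin{align*}
\Delta_Y&=\D_{1+MP}(\bm y),&
\Delta_X(\mu)&=\frac1M\sum_m\D_{1+\mu}(a\bm x_m+\tilde{\bm z}),\\
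\Delta_T(\mu)&=\frac1M\sum_m\D_{\sigma^2}(\bm t_m),&
\Delta_R(\mu)&=\frac1M\sum_m\D_v(\bm r_m|\bm x').
\end{align*}
These quantities are nonnegative. They are finite because each vector has a finite second moment and contains independent Gaussian noise.

\begin{lemma}\label{balance}
If $\mu\ge1$ and $MP\ge1$, then
\begin{equation}\label{star}
\Gamma+\Delta_Y+\Delta_X(\mu)+\Delta_R(\mu)+\Big(\frac18-\frac\theta2\Big)\cE\le\Delta_T(\mu).
\end{equation}
\end{lemma}
\begin{proof}
By the chain rule and the independence of the inputs,
\begin{align*}
I(\bm X_{-m};\bm x')&\ge I(\bm X_{-m};\bm t_m)-I(\bm X;\bm t_m|\bm x')\\
&=h(\bm t_m)-h(a\bm x_m+\tilde{\bm z})-h(\bm r_m|\bm x')+h(\bm z).
\end{align*}
Insert this into Lemma \ref{resample} and average over $m$:
\begin{equation}\label{four}
\Gamma+\frac s2\log Q+\frac\cE8\le h(\bm y)-2h(\bm z)+\frac1M\sum_m\big[h(a\bm x_m+\tilde{\bm z})+h(\bm r_m|\bm x')-h(\bm t_m)\big].
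\end{equation}

Expand the entropies of $\bm y$, $a\bm x_m+\tilde{\bm z}$, $\bm r_m$ and $\bm t_m$ by \eqref{hD}, with reference variances $w=1+MP$, $1+\mu$, $v$ and $\sigma^2$, respectively. By \eqref{var}, the logarithmic terms and $-2h(\bm z)$ add up to
\[
\frac s2\log\frac{(1+MP)(1+\mu)v}{\sigma^2}=\frac s2\log Q .
\]

Write $\sum_m\E\|\bm x_m\|^2=(1-\epsilon)sMP$ with $\epsilon\ge0$. Averaged over $m$, each of the four vectors has second moment $s[1+(1-\epsilon)(w-1)]$, except that $\bm r_m$ has the additional term $\alpha^2\cE$. The cross term in \eqref{res} vanishes in this average because $\sum_m(\bm x_m-\bm x/M)=\bm0$. The second-moment terms therefore contribute
\[
\frac\theta2\cE-\frac{s\epsilon}2\left[\frac{MP}{1+MP}+\frac\mu{1+\mu}+\frac{v-1}v-\frac{\sigma^2-1}{\sigma^2}\right]\le\frac\theta2\cE ,
\]
since the first two fractions are at least $1/2$ each. The remaining terms on the right of \eqref{four} are $\Delta_T-\Delta_Y-\Delta_X-\Delta_R$.
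\end{proof}

\subsection{Converse}
By Lemma \ref{balance}, a positive excess requires auxiliary outputs that are far enough from Gaussian to outweigh the other terms in \eqref{star}. Lemma \ref{couple} rules this out.

\begin{thm}\label{main}
Let Assumption \ref{as} and \eqref{range} hold. Then, for every block length $s$,
\begin{equation}\label{master}
I(G;\bm y)\le\frac s2\log\Big(\frac1M+P\Big)+\frac1M\sum_{m=1}^MI(G;\bm X_{-m}).
\end{equation}
\end{thm}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

Equality holds for i.i.d.\ Gaussian inputs of power $P$ with $G=\bm x$. It also holds asymptotically for the codes of Lemma \ref{cf}, with $G$ the modulo sum. Only the total power enters Assumption \ref{as}, so moving power between devices does not help. The target need not be a sum, as the following corollary shows.

\begin{coro}\label{anyf}
Let \eqref{range} hold. Suppose that the devices hold independent uniform messages of rate $R$. Let $G$ be a function of the messages that is injective in each message when the others are fixed. If the ES recovers $G$ with vanishing error probability, then $R\le\frac12\log Q$.
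\end{coro}
\begin{proof}
Fano's inequality gives $I(G;\bm y)\ge H(G)-o(s)$. Injectivity and data processing give $I(G;\bm X_{-m})\le H(G)-sR$. Now apply \eqref{master}.
\end{proof}

\section{Optimization}\label{opt}

\subsection{Problem Formulation}
The convergence bound in \cite{ma} depends on the uplink through a weighted sum of the tasks' aggregation errors. Given weights $\beta_n>0$, we therefore consider
\begin{align*}
\mathcal P_1:&\quad\text{find all achievable digital rates }(R_1,\dots,R_N),\\
\mathcal P_2:&\quad\text{minimize }\sum_{n=1}^N\rho_n\beta_nD_n\text{ over the achievable analog distortions}.
\end{align*}
Both problems range over all encoders and decoders. In particular, they include every form of inter-task superposition, power allocation and joint decoding.

\subsection{Optimal Design}

\begin{thm}\label{digital}
Let \eqref{range} hold. Nonnegative digital rates are achievable if and only if $\sum_nR_n\le\frac12\log Q$. In particular,
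\[
C_M(P)=\frac12\log\Big(\frac1M+P\Big).
\]
\end{thm}
\begin{proof}
Achievability follows from Lemma \ref{cf} and TDM. For the converse, take $G=(\bm g_1,\dots,\bm g_N)$. It is uniform on $\prod_n\mathcal G_n$ and independent of the data of any $M-1$ devices, so $I(G;\bm X_{-m})=0$. If $p_e$ is the error probability, Fano's inequality and \eqref{master} give
\[
(1-p_e)\sum_n\log|\mathcal G_n|\le\frac s2\log Q+\log2 .\qedhere
\]
\end{proof}

\begin{thm}\label{analog}
Let \eqref{range} hold. All achievable analog distortions satisfy
\begin{equation}\label{region}
\sum_{n=1}^N\rho_n\log\frac1{D_n}\le\log Q .
\end{equation}
Conversely, every tuple satisfying \eqref{region} with each $D_n\in(0,Q^{-2}]\cup\{Q^{-1}\}$ is achievable. In particular, for one task with $\ell=1$ or $\ell\ge2$ channel uses per entry, the least distortion is $(\frac1M+P)^{-\ell}$.
\end{thm}
\begin{proof}
Take $G=(\bm g_1,\dots,\bm g_N)$, whose entries are i.i.d.\ $\cN(0,M)$. For a code with distortions $D_n$, the Gaussian rate-distortion bound gives
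\[
I(G;\bm y)\ge\sum_n\frac{k_n}2\log\frac M{D_n}.
\]
Data processing gives $I(G;\bm X_{-m})\le\sum_n\frac{k_n}2\log M$. Inserting both into \eqref{master} and passing to the limit yields \eqref{region}.

For achievability, apply Lemma \ref{ach} to task $n$ with $k_n=\lfloor\rho_ns\rfloor$ and $\ell_n=\log(1/D_n)/\log Q$. The slots fit in the block because $\sum_n\rho_n\ell_n\le1$.
\end{proof}

\begin{prop}
Let \eqref{range} hold, and put
\[
\rho=\sum_n\rho_n,\qquad\bar\beta=\prod_n\beta_n^{\rho_n/\rho},\qquad\ell_n=\frac1\rho+\frac{\log(\beta_n/\bar\beta)}{\log Q}.
\]
If every $\ell_n\ge2$, the optimal value of $\mathcal P_2$ is $\rho\bar\beta Q^{-1/\rho}$. It is attained by TDM at equal power, with $\ell_n$ channel uses per entry of task $n$.
\end{prop}
\begin{proof}
The weighted arithmetic--geometric mean inequality and \eqref{region} give the lower bound. The tuple $D_n=Q^{-\ell_n}$ meets it and is achievable by Theorem \ref{analog}.
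\end{proof}

In this regime, a more important task should thus receive more time at the same power.

\subsection{Low SNR}
Some restriction on $P$ is necessary in Theorem \ref{digital}. For $M=2$ and $P<3/2$, decoding both messages gives the rate $\frac14\log(1+2P)$, which exceeds $\frac12\log Q$. Nevertheless, the cut-set bound is never attained.

\begin{prop}
For all $M\ge2$ and $P>0$, we have $C_M(P)<\frac12\log(1+P)$.
\end{prop}
\begin{proof}
Placing the data of $M-2$ devices in the seed shows that $C_M\le C_2$. So let $M=2$, center the inputs, and let $G$ be the modulo sum. Put $\delta=\frac s2\log(1+P)-I(G;\bm y)$. Since $G$ is independent of each input, $I(G;\bm y)\le I(\bm x_m;\bm x_m+\bm z)$. By \eqref{hD}, it follows that $\D_{1+P}(\bm x_m+\bm z)\le\delta$ for $m=1,2$.

Fix $b\in(0,1)$ so small that $u=(1+b)^2$ is less than $v=1+(1-b)^2P$. Let $\bm y_\pm=\bm y\pm b(\bm x_2-\bm x_1)$ and $w=uP+v$. Apply Lemma \ref{couple} to the summands $(1+b)\bm x_2$ and $(1-b)\bm x_1+\bm z$ of $\bm y_+$. The second is a degraded version of $\bm x_1+\bm z$. Treating $\bm y_-$ symmetrically, we obtain
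\[
\D_w(\bm y_\pm)\le K\delta,\qquad K=1+\frac v{v-u}.
\]
The average of $\E\|\bm y_\pm\|^2$ is at least $\E\|\bm y\|^2$. Hence \eqref{hD} gives
\[
h(\bm y)\le\tfrac12[h(\bm y_+)+h(\bm y_-)]+K\delta .
\]

Let $\phi$ be the negative logarithm of the density of $\bm y$ given $G$. Its Hessian is $\bm I_s-\operatorname{Cov}(\bm x|\bm y,G)\preceq\bm I_s$. Therefore
\[
\tfrac12[h(\bm y_+|G)+h(\bm y_-|G)]\le\tfrac12\E[\phi(\bm y_+)+\phi(\bm y_-)]\le h(\bm y|G)+sb^2P .
\]
Finally, revealing the input with gain $1+b$ gives $I(G;\bm y_\pm)\le\frac s2\log v$. Combining these bounds, $I(G;\bm y)\le\frac s2\log v+sb^2P+K\delta$, that is,
\[
(1+K)\frac\delta s\ge\frac12\log\frac{1+P}{1+(1-b)^2P}-b^2P .
\]
The right-hand side does not depend on the code and is positive for small $b$. Fano's inequality completes the proof.
\end{proof}

\section{Numerical Results}\label{num}
Table \ref{tab} evaluates the closed-form rates; no simulation is involved. Separate decoding has rate $\frac1{2M}\log(1+MP)$. The last row has $M=20$ and an SNR of $20$ dB, as in several experiments of \cite{ma}, but without fading. The margin between the lattice rate and the cut-set bound is numerically small. Theorem \ref{digital} shows that no code recovers any part of it.

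\begin{table}[h]
\centering
\caption{Total digital aggregation rate in bits per real channel use.}\label{tab}
\begin{tabular}{cc|ccc}
$M$&$P$&Separate decoding&Capacity&Cut-set bound\\\hline
2&11&1.1309&1.7618&1.7925\\
20&40&0.2411&2.6619&2.6788\\
20&100&0.2742&3.3223&3.3291
\end{tabular}
\end{table}

The optimality of TDM does not contradict the savings reported in \cite{ma}. Those experiments use sparse gradients with unknown supports, fewer channel uses than entries, and a learning criterion that tolerates sizable aggregation errors.

\section{Conclusions}
We determined the computation capacity of the symmetric Gaussian MAC, and the least distortion of a Gaussian sum at bandwidth ratios of at least two. Both results hold for any number of devices above a fixed SNR. In the corresponding multi-task problems, lattice coding with TDM is optimal. The thresholds in \eqref{range} have not been optimized. We have not determined the capacity below them, and we do not claim that \eqref{region} is tight outside the range in Theorem \ref{analog}.

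\appendices
\section{Proof of Theorem \ref{main}}\label{appA}

\subsection{A First Bound on $\Delta_T$}
Suppose that $\theta<1$. Apply Lemma \ref{couple} with $\bm a=\alpha\bm x'$, $\bm b=\bm r_m$, $p=\alpha^2MP$, $u=\alpha^2$, and $v$ as in \eqref{par}. Since $\bm x'$ has the law of $\bm x$, the vector $\bm a+\bm n$ has the law of $\alpha\bm y$. By \eqref{var}, $p+v=\sigma^2$. Averaging over $m$ gives
\begin{equation}\label{first}
\Delta_T(\mu)\le\Delta_Y+\frac{\Delta_R(\mu)}{1-\theta}.
\end{equation}

\subsection{The Case $M=2$, $P\ge11$}
Take $\mu=9/4$, so that $\theta=11/(4P)\le1/4$ and $(a+c)/a=13/9$. Apply Lemma \ref{couple} to $\bm a=(a+c)\bm x_2$ and $\bm b=a\bm x_1+\tilde{\bm z}$, with $p=(a+c)^2P$, $u=(13/9)^2$, and $1+\mu=13/4$ in the role of $v$. Then $\bm a+\bm n$ has the law of $\frac{13}9(a\bm x_2+\tilde{\bm z})$, and the factor in the lemma is $81/29<3$. Thus
\[
\D_{\sigma^2}(\bm t_1)\le\D_{1+\mu}(a\bm x_2+\tilde{\bm z})+3\D_{1+\mu}(a\bm x_1+\tilde{\bm z}).
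\]
Together with the symmetric bound for $\bm t_2$, this gives $\Delta_T\le4\Delta_X$. Add $\theta$ times this inequality to $1-\theta$ times \eqref{first}:
\[
\Delta_T\le(1-\theta)\Delta_Y+\Delta_R+4\theta\Delta_X\le\Delta_Y+\Delta_R+\Delta_X .
\]
Since $\theta/2\le1/8$, inequality \eqref{star} yields $\Gamma\le0$.

\subsection{The Case $M\ge2$, $P\ge40$}
We use the two values $\mu=10$ and $\mu=3$, marked by subscripts where needed. By \eqref{par}, $\theta_{10}\le11/40$ and $\theta_3\le1/10$.

\emph{Step 1: The receivers with $\mu=10$.} We have $\theta_{10}/(1-\theta_{10})\le11/29<2/5$ and $\theta_{10}/2-1/8\le1/80$. So \eqref{star} and \eqref{first} give
\begin{equation}\label{A}
\Gamma+\Delta_X(10)\le\frac25\Delta_R(10)+\frac\cE{80}.
\end{equation}

\emph{Step 2: Comparison of the residuals.} Let $\kappa=\sqrt{3/10}$. From \eqref{par},
\[
c_{10}=\kappa c_3,\qquad\alpha_{10}-\kappa\alpha_3=\tfrac7{10}a_{10},\qquad v_{10}=\kappa^2v_3+\tfrac7{10}.
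\]
With $\bm z''$ fresh, put
\[
\bm u=\tfrac7{10}a_{10}(\bm x-\bm x')+\sqrt{\tfrac7{10}}\,\bm z''.
\]
Let $\bm r_m$ be the residual for $\mu=3$. By \eqref{res}, the vector $\kappa\bm r_m+\bm u$ has the same joint law with $\bm x'$ as the residual for $\mu=10$. Moreover,
\[
\D_{7/10}(\bm u|\bm r_m,\bm x')\le\D_{7/10}(\bm u|\bm r_m,\bm x',\bm x)=\tfrac7{20}a_{10}^2\cE\le\tfrac7{80}\cE .
\]
The chain rule and data processing now give $\Delta_R(10)\le\Delta_R(3)+\frac7{80}\cE$. Since $\frac25\cdot\frac7{80}+\frac1{80}<\frac1{20}$, inequality \eqref{A} implies
\begin{equation}\label{B}
\Gamma+\Delta_X(10)\le\frac25\Delta_R(3)+\frac\cE{20}.
\end{equation}

\emph{Step 3: A second bound on $\Delta_T$.} We show that
\begin{equation}\label{second}
\Delta_T(3)\le\Delta_Y+\frac{11}8\Delta_X(10).
\end{equation}
With $\bm z_0,\dots,\bm z_M$ fresh, define
\[
\bm o=\sqrt{8/P}\,\bm x+\bm z_0,\qquad\bm o_m=\sqrt{2/P}\,\bm x_m+\bm z_m,\qquad\bm O=(\bm o_1,\dots,\bm o_M).
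\]
The \emph{reference model} uses the same formulas with i.i.d.\ $\cN(\bm0,P\bm I_s)$ inputs. In this step, $\D$ without a subscript denotes relative entropy with respect to the corresponding law, or conditional law, in the reference model.

In that model, $\bm x_m$ given $\bm o_m$ is $\cN(\frac{\sqrt{2P}}3\bm o_m,\frac P3\bm I_s)$. In the actual model, the vectors
\[
\bm a_m=\sqrt{8/P}\,\Big(\bm x_m-\frac{\sqrt{2P}}3\bm o_m\Big)
\]
are independent given $\bm O$, and the conditional law of $\bm a_m$ depends only on $\bm o_m$. Apply Lemma \ref{many} given $\bm O$, with $q=8/3$:
\[
\D(\bm o|\bm O)\le\frac{11}8\sum_m\D\big(\sqrt{8/P}\,\bm x_m+\bm z_0\,\big|\,\bm o_m\big).
\]
In both models, a fixed rotation maps the pair $(\bm o_m,\sqrt{8/P}\,\bm x_m+\bm z_0)$ to $\sqrt{10/P}\,\bm x_m$ plus standard Gaussian noise, together with an independent standard Gaussian vector. Hence
\[
\D(\bm o_m)+\D\big(\sqrt{8/P}\,\bm x_m+\bm z_0\,\big|\,\bm o_m\big)=\D_{11}(a_{10}\bm x_m+\tilde{\bm z}).
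\]
Since $\D(\bm O)=\sum_m\D(\bm o_m)$, we obtain
\begin{equation}\label{joint}
\D(\bm o,\bm O)\le\frac{11}8M\Delta_X(10).
\end{equation}

In the reference model, the cross-covariance of $\bm o_m$ and $\bm o_j$ given $\bm o$ is $-\gamma\bm I_s$ for $m\ne j$, where $\gamma=16/(1+8M)<1$. Let $\bm o_m'=\bm o_m+\sqrt\gamma\,\bm z_*$, with a single fresh $\bm z_*$ common to all $m$. In the reference model, the $\bm o_m'$ are then independent given $\bm o$. Relative entropy with respect to a product law is superadditive, so
\begin{equation}\label{super}
\sum_m\D(\bm o_m'|\bm o)\le\D(\bm o_1',\dots,\bm o_M'|\bm o)\le\D(\bm o,\bm O).
\end{equation}

For $\mu=3$, we have $(a+c)^2=16/(3P)$ and $c^2=1/(3P)$. Therefore $\sqrt{2/3}\,\bm o-\sqrt{1/6}\,\bm o_m'$ equals $(a+c)\bm x-c\bm x_m$ plus independent Gaussian noise of variance $\frac23+\frac{1+\gamma}6<1$. Adding further independent noise produces the law of $\bm t_m$, in both models. By data processing,
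\[
\D_{\sigma^2}(\bm t_m)\le\D(\bm o)+\D(\bm o_m'|\bm o).
\]
Since $8/P\le1$, the vector $\bm o$ is a degraded version of $\bm y$, and so $\D(\bm o)\le\Delta_Y$. Averaging over $m$ and using \eqref{joint} and \eqref{super} proves \eqref{second}.

\emph{Step 4: Conclusion.} Insert \eqref{second} into \eqref{star} with $\mu=3$, and drop the nonnegative term $\Delta_X(3)$:
\begin{equation}\label{C}
\Gamma+\Delta_R(3)+\frac3{40}\cE\le\frac{11}8\Delta_X(10).
\end{equation}
Adding $11/8$ times \eqref{B} to \eqref{C} gives
\[
\frac{19}8\Gamma+\frac9{20}\Delta_R(3)+\frac\cE{160}\le0 .
\]
Hence $\Gamma\le0$, which is \eqref{master}.\hfill$\square$

\section{Proof of Lemma \ref{ach}}\label{appB}
We drop the task index and write $\bm g=\sum_m\bm g_m$. In the first $k$ channel uses, device $m$ sends $\sqrt P\bm g_m$. The conditional mean $\hat{\bm g}$ has error $\bm e=\bm g-\hat{\bm g}\sim\cN(\bm0,Q^{-1}\bm I_k)$. This settles $\ell=1$. For $\ell\ge2$, there remain $L=\lfloor(\ell-1)k\rfloor\ge k$ channel uses.

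\emph{Operations at the devices.} Fix small $\tau,\eta>0$ with $e^{4\tau}<Q$, and define $\zeta>0$ by
\[
1+\zeta^2/P=(Qe^{-4\tau})^{L/k}.
\]
Let $\bm A\in\mathbb R^{L\times k}$ multiply by $\zeta$ and pad with zeros. Let $\mathcal B\subset\mathbb R^L$ be the centered ball of radius $\sqrt{LP}$. The seed contains a Haar-random lattice $\Lambda$ of covolume $V=e^{-\eta L}\operatorname{vol}\mathcal B$, and independent dithers $\bm d_m$ that are uniform modulo $\Lambda$. Siegel's formula \cite{siegel} states that, for $L\ge2$ and integrable $f\ge0$,
\[
\E\sum_{\bm\lambda\in\Lambda\setminus\{\bm0\}}f(\bm\lambda)=\frac1V\int f .
\]

Device $m$ finds the shortest vector $\bm x_m$ in $\bm A\bm g_m+\bm d_m+\Lambda$. It sends this vector if it lies in $\mathcal B$, and sends zero otherwise. The power constraint is thus met. The number $\nu$ of points of this coset in $\mathcal B$ has $\E\nu=e^{\eta L}$, and Siegel's formula gives $\E[\nu(\nu-1)]=e^{2\eta L}$. By Chebyshev's inequality, all the $\bm x_m$ lie in $\mathcal B$ except with probability at most $Me^{-\eta L}$.

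\emph{Operations at the ES.} Let $\xi=P/Q$. When all the $\bm x_m$ lie in $\mathcal B$, the vector $\xi\bm y-\sum_m\bm d_m-\bm A\hat{\bm g}$ is congruent modulo $\Lambda$ to
\[
\bm\psi=\bm A\bm e+(\xi-1)\sum_m\bm x_m+\xi\bm z .
\]
Consider a comparison model in which the $\bm x_m$ are i.i.d.\ $\cN(\bm0,P\bm I_L)$ and independent of $(\Lambda,\bm e,\bm z)$. There, $\bm\psi$ is Gaussian with covariance $\bm\Sigma=\bm A\bm A^T/Q+\xi\bm I_L$. The linear minimum mean-squared error estimate $\bm F\bm\psi$ of $\bm e$ has error variance
\[
D_\tau=\frac{Q^{-1}}{1+\zeta^2/P}=Q^{-1}(Qe^{-4\tau})^{-L/k}
\]
per entry. The ellipsoid $\mathcal T=\{\bm u:\bm u^T\bm\Sigma^{-1}\bm u\le Le^{2\tau}\}$ has volume $e^{-\tau L}\operatorname{vol}\mathcal B$. If the observed coset has a unique point $\bm u$ in $\mathcal T$, the ES outputs $\hat{\bm g}+\bm F\bm u$. Otherwise it outputs $\hat{\bm g}$.

\emph{Error analysis.} In the comparison model, the events $\bm\psi\notin\mathcal T$ and $\|\bm e-\bm F\bm\psi\|^2>ke^\tau D_\tau$ have probability at most $e^{-c_0L}$, with $c_0>0$ independent of $\eta$. By Siegel's formula, the probability that $\bm\psi+\bm\lambda\in\mathcal T$ for some nonzero $\bm\lambda\in\Lambda$ is at most $e^{-(\tau-\eta)L}$.

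In the actual model, given $\Lambda$, the $\bm x_m$ are i.i.d.\ uniform on its Voronoi cell and independent of $(\bm e,\bm z)$. On $\mathcal B$, the $\cN(\bm0,P\bm I_L)$ density is at least $(2\pi eP)^{-L/2}=e^{-o(L)}/\operatorname{vol}\mathcal B$. Hence, on $\mathcal B^M$, the actual joint density of the $\bm x_m$ is at most $e^{M\eta L+o(L)}$ times the comparison density.

Choose $\eta$ with $(M+1)\eta<\min\{c_0,\tau\}$. Then the squared error is at most $ke^\tau D_\tau$ with probability tending to one. The failure event contributes $o(1)$ to the distortion, because $\|\bm F\bm u\|^2=O(k)$ on $\mathcal T$ and $\|\bm e\|^2/k$ is uniformly integrable. Letting $k\to\infty$ and then $\tau\to0$ gives the distortion $Q^{-\ell}$.\hfill$\square$

\end{document}
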